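# Self-Censoring in Missingness-MDPs: A Sample-Complexity Trichotomy for Independent Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *missingness-MDP* (miss-MDP), each state feature is either observed exactly or missing. The existing learning guarantees for this model exclude *self-censoring*, where the value of a feature affects whether it is observed. We study how many episodes are needed, in the worst case, to learn a near-optimal policy. We assume known dynamics, missingness indicators that are independent given the state, and a learner that chooses its actions but does not see rewards.

Without a positivity assumption, every missingness graph falls into one of three classes. If a feature that can go missing affects the indicator of another feature, no finite number of episodes suffices. Otherwise, if some feature is self-censored and at least two can go missing, the sample complexity is $\exp(\tilde\Theta(\sqrt H))$, for effective horizon $H$ and polynomial model size and inverse precision. In all other cases it is polynomial. The middle class also becomes polynomial when the self-censored features are observed with at least inverse-polynomial probability, even if the rest of the state is never observed. The bounds concern episodes, not running time.

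## 1 Introduction

Measurements often go missing because of what they would have shown. A thermometer fails at high temperatures, and a tracked animal is lost when it enters cover. This is called *self-censoring*.

Wendland et al. (2026) introduced miss-MDPs to bring the theory of missing data to partially observable Markov decision processes (POMDPs). The transition function is known and the missingness function must be learned. For data missing not at random, their guarantee needs three conditions: independent missingness indicators, no self-censoring, and positivity. They set self-censoring aside as unidentifiable, in line with the theory for static data. We keep their first condition, drop the other two, and ask which kinds of missingness can be learned and at what cost.

Known dynamics suggest that self-censoring might be harmless. If a value occurs with known probability $\mu$ and is seen with probability $\nu$, then its observation probability is $\nu/\mu$. The obstacle is feedback. To reach the value, the agent may have to react to earlier observations. Then $\mu$ depends on the very probabilities being learned, and estimation errors can multiply at every step. We determine how much of this growth is unavoidable.

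Our contributions, all for known dynamics and independent indicators, are:

1. We classify all missingness graphs by their worst-case sample complexity without positivity. It is polynomial, $\exp(\tilde\Theta(\sqrt H))$, or infinite (Theorem 1).
2. We show that positivity of the self-censored features alone makes the middle class polynomial (Theorem 2). No observability condition is placed on the remaining state.
3. We give learners that deliberately hide some of their own observations to control the growth of errors (Section 4).
4. We prove the $\exp(\Omega(\sqrt H))$ lower bound with a sensor that violates positivity at a single value. This bound holds even if rewards are observed (Section 5).

Our learners choose their own actions, whereas Wendland et al. use data from a given policy. The lower bounds apply to both protocols. The learners call an exact POMDP planner, so we make no claim about running time.

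### Related work

Missingness graphs (Mohan et al., 2013) refine the classification of Rubin (1976). When the law of the complete data is unknown, a self-censoring edge prevents identification of the full law (Nabi et al., 2020). Identification can be restored by known margins (Hirano et al., 2001; Sadinle and Reiter, 2019) or by shadow variables (d'Haultfœuille, 2010; Li et al., 2023). The ratio $\nu/\mu$ is the simplest case of the first idea, and our constraint (3) is a moment equation of the second kind. These works do not involve feedback.

Learning general POMDPs takes exponentially many episodes in the horizon (Krishnamurthy et al., 2016). Polynomial bounds are known when observations are informative about the whole state (Jin et al., 2020; Liu et al., 2022) or when states are disclosed in hindsight (Lee et al., 2023). We assume neither, but we do assume known dynamics. Chen et al. (2023) treat delayed or missing observations of the entire state. Russo et al. (2024) study the reverse of our setting, with known observation model and unknown dynamics. Wei et al. (2026) evaluate policies when rewards are missing not at random.

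Several of our tools are standard. They include layer-by-layer exploration (Du et al., 2019), blocks of uniformly random actions (Liu et al., 2022), and calibration of weights (Deville and Särndal, 1992). Cancelling first-order errors follows the principle of orthogonal estimation (Chernozhukov et al., 2018).

## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. The notation $\tilde\Theta$ hides logarithmic factors.

**Definition 1 (Miss-MDP; Wendland et al., 2026).** A miss-MDP is a tuple $(S,A,T,b_0,\varrho,Z,M,\gamma)$. It has a finite state space $S=S_1\times\dots\times S_n$, a finite action space $A$, a transition function $T$, an initial distribution $b_0$, a reward function $\varrho\colon S\times A\to[0,1]$, and a discount factor $\gamma<1$. Observations lie in $Z=\prod_i(S_i\cup\{\bot\})$. In state $s$, the *missingness function* $M$ draws indicators $R\in\{0,1\}^n$. The observation shows $s_i$ if $R_i=1$ and $\bot$ otherwise.

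At time $t=0,1,\dots$, the agent receives $z_t\sim M(s_t)$ and plays $a_t$, and the state moves to $s_{t+1}\sim T(s_t,a_t)$. A *policy* $\pi$ maps each history $(z_0,a_0,\dots,z_t)$ to a distribution over actions. Its value is $V(\pi)=\mathbb E^\pi\sum_t\gamma^t\varrho(s_t,a_t)$. It is *$\varepsilon$-optimal* if $V(\pi)\ge\sup_{\pi'}V(\pi')-\varepsilon$. The *effective horizon* is $H=1/(1-\gamma)$.

## 3 Self-censoring in MDPs

### 3.1 Missingness graphs

**Definition 2 (Missingness graph with independent indicators).** A graph $G$ splits the features into $I_{\rm always}$ and $I_{\rm mis}$, and assigns to each $i\in I_{\rm mis}$ a set $\mathrm{Pa}(i)$ of parent features. A missingness function *follows* $G$ if the features in $I_{\rm always}$ are always observed, the indicators are independent given the state, and

$$\mathbb P(R_i=1\mid s)=d_i(s_{\mathrm{Pa}(i)})\qquad(i\in I_{\rm mis})$$

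for some functions $d_i$ with values in $[0,1]$. Feature $i$ is *self-censored* if $i\in\mathrm{Pa}(i)$. The graph has *cross-censoring* if some $\mathrm{Pa}(i)$ contains a feature of $I_{\rm mis}\setminus\{i\}$.

The value $d_i=0$ is allowed, so a feature may never be observed.

**Example 1.** Take any known POMDP, and suppose that each reading $x$ is lost with an unknown probability $1-d(x)$. This is a miss-MDP with two features: the latent state, which is never observed, and the reading, which is self-censored. There is no cross-censoring.

**Example 2.** In the self-censoring *Predator* benchmark of Wendland et al., only the two coordinates of the prey go missing, and they do so jointly. Merging them into one feature gives $|I_{\rm mis}|=1$.

> **Problem statement.** The learner knows $G$ and every component of the miss-MDP except $M$, which follows $G$. In each *episode* it starts from $b_0$, chooses actions for as long as it wishes, and sees the observations but not the rewards. It must then return an $\varepsilon$-optimal policy with probability at least $1-\delta$, where $\delta\le1/3$.

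Let $N_G(m,H,\varepsilon)$ be the least number of episodes that suffices, with $\delta=1/3$, for all such problems with $|S|,|A|\le m$ and effective horizon $H$.

### 3.2 The three classes

**Theorem 1 (Trichotomy).** *There are absolute constants $c,C>0$ with the following property. Let $G$ be a missingness graph with independent indicators on $n$ features. Let $H\ge C$, $m\ge CH^4$ and $0<\varepsilon\le1$.*

1. *If $G$ has cross-censoring, then $N_G(m,H,\varepsilon)=\infty$.*
2. *If $G$ has no cross-censoring, some feature is self-censored, and $|I_{\rm mis}|\ge2$, then*
$$\exp(c\sqrt H)\le N_G(m,H,\varepsilon)\le\exp\!\big(C\sqrt H\,\log^{3/2}(nmH/\varepsilon)\big).$$
3. *In all other cases, $N_G(m,H,\varepsilon)\le(nmH/\varepsilon)^C$.*

Example 1 lies in the second class. Example 2, which Wendland et al. list as unidentifiable, lies in the third once the known dynamics are used.

**Theorem 2 (Positivity).** *Let $G$ have independent indicators and no cross-censoring. Suppose that $d_i\ge p$ for every self-censored feature $i$, where $p>0$ is known. Then, for $0<\varepsilon\le1$ and an absolute constant $C$, the problem can be solved with*

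$$\big(n|S|H/(p\varepsilon)\big)^C\cdot O(\log(1/\delta))$$

*episodes. No positivity is required of the other features.*

In particular, Example 1 is polynomially learnable whenever $d\ge p$, whatever the underlying POMDP.

## 4 Approximating self-censored missingness-MDPs

In this section $G$ has no cross-censoring. We describe one learning scheme and three estimators for it. The proofs are in Appendix A. Fix

$$L=\lceil H\ln(4H/\varepsilon)\rceil\qquad\text{and}\qquad\Lambda\ge100\,nL|S|H/\varepsilon .$$

All trajectories have $L$ steps.

**Cells.** A *cell* is a triple $j=(t,i,x)$, where $t<L$, $i\in I_{\rm mis}$, and $x$ is a value of the features $\mathrm{Pa}(i)$. There are at most $nL|S|\le\Lambda/100$ cells. The cell is *visited* if $s_t$ agrees with $x$. It is *seen* if, in addition, feature $i$ is observed at time $t$. Since $\mathrm{Pa}(i)\subseteq I_{\rm always}\cup\{i\}$, the observation tells which cells are seen. Put $d_j=d_i(x)$.

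For a vector $y$ of probabilities indexed by cells, let $P_y^\pi$ be the law of the trajectory when each visited cell $j$ is seen with probability $y_j$. The true law is $P_d^\pi$. Let $\mu_y^\pi(j)$ be the probability that $j$ is visited. It depends only on the entries of $y$ at earlier times. We write $y\setminus l$ for $y$ with entry $l$ set to zero.

**Masks.** To run $\pi$ under a *mask* $c$, the learner keeps each seen cell $j=(t,i,x)$ with probability $c_j$. Otherwise it replaces feature $i$ by $\bot$ before passing the observation to $\pi$. The masked trajectory has law $P_y^\pi$, where $y_j=c_jd_j$. The learner also records the raw observations, in which $j$ is seen with probability $d_j\mu_y^\pi(j)$.

Setting $c_j=0$ removes all dependence of the masked trajectory on $d_j$. Cells that are too rare to estimate therefore cannot corrupt later estimates.

**The scheme.** Fix tolerances $\tau_0\le\dots\le\tau_{L-1}\le\Lambda^{-4}$. The learner maintains a mask $c$ and a reference model $q$, both initially zero. At stage $t=0,\dots,L-1$, it treats each cell $j$ of time $t$ as follows.

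1. Compute a policy $\pi$ that maximizes $\mu_q^\pi(j)$. If $\mu_q^\pi(j)<1/\Lambda$, discard $j$.
2. Otherwise, call an estimator on $(j,\pi)$ to obtain $\hat d_j\in[0,1]$. If $\hat d_j<1/\Lambda$, discard $j$.
3. At the end of the stage, if $j$ was not discarded, set $c_j=1-1/\Lambda$ and $q_j=c_j\hat d_j$.

A call is *accurate* if

$$|\hat d_j-d_j|\le\tau_t/\Lambda.\tag{1}$$

If all earlier calls were accurate, then every cell $l$, of time $t'$ say, satisfies

$$y_l=(1+e_l)q_l,\qquad|e_l|\le\tau_{t'},\qquad q_l\le1-1/\Lambda.\tag{2}$$

Here $e_l=d_l/\hat d_l-1$ if $c_l>0$, and $e_l=0$ otherwise. Lemmas 1–3 concern one call on $j=(t,i,x)$. They assume (2) and $\mu_q^\pi(j)\ge1/\Lambda$.

### 4.1 Approximating M without positivity

Let $k=\lceil\sqrt L\rceil$. Let $\pi^\circ$ follow $\pi$ at times up to $t-k$ and play uniformly at random afterwards. Run $\pi^\circ$ under the mask, and let $\hat\nu$ be the frequency with which $j$ is seen in the raw data. Return $\hat d_j=\min\{1,\hat\nu/\mu_q^{\pi^\circ}(j)\}$.

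**Lemma 1.** *Let $\Lambda\ge|A|$ and $\tau_t=\Lambda^{4(\lfloor t/k\rfloor-k)}$. If $\hat\nu$ is within $\tau_t\Lambda^{-k-3}$ of its mean, the call is accurate.*

Acting blindly costs a factor $|A|^k$ in the probability of reaching $j$. In return, errors grow only once every $k$ steps. The choice $k\approx\sqrt L$ balances the two costs.

### 4.2 Approximating M with positivity

Let $\tau_t=\tau=\Lambda^{-7}$ for all $t$, and put $\kappa=\Lambda^{-5}$ and $\eta=\Lambda^{-23}$. Let $l$ range over the cells of times before $t$ and an extra index $0$, with $y\setminus0=y$ and $q\setminus 0=q$. For each value $v$ of $\mathrm{Pa}(i)$, define

$$\mu^l(v)=\mu^\pi_{y\setminus l}(t,i,v),\qquad\bar\mu^l(v)=\mu^\pi_{q\setminus l}(t,i,v),\qquad\nu^l(v)=d_i(v)\mu^l(v).$$

The learner can compute $\bar\mu^l$. It obtains an empirical estimate $\hat\nu^l$ of $\nu^l$ by running $\pi$ under the mask $c\setminus l$. It then solves a linear program in weights $w(v)\in[1,\Lambda]$ and numbers $\hat e_l\in[-\tau,\tau]$:

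$$\Big|\sum_vw(v)\hat\nu^l(v)-1\Big|\le\Lambda^2\eta\qquad\text{for all }l,\tag{3}$$

$$\Big|w(v)\hat\nu^0(v)-\bar\mu^0(v)-\sum_{l\ne0}\hat e_l\big(\bar\mu^0(v)-\bar\mu^l(v)\big)\Big|\le\kappa^2\bar\mu^0(v)+\Lambda\eta\qquad\text{for all }v.\tag{4}$$

It returns $\hat d_j=1/w(x)$.

**Lemma 2.** *Suppose that $d_i\ge1/\Lambda$ and $|\hat\nu^l(v)-\nu^l(v)|\le\eta$ for all $l,v$. Then the program is feasible, and every solution gives an accurate call.*

To first order, an error in cell $l$ shifts the law at time $t$ in the direction $\bar\mu^0-\bar\mu^l$. Masking $l$ produces nearly the same shift in the real system. Constraint (3) makes the error in the weights almost orthogonal to all these directions, so earlier errors enter only at second order.

### 4.3 Approximating M in the remaining cases

**Lemma 3.** *Let $\tau_t=\Lambda^{-7}$ for all $t$. Suppose that $i$ is not self-censored or that $I_{\rm mis}=\{i\}$. When $\pi$ is run under the mask, there is an observable statistic $W$ with $|W|\le\Lambda$ and mean $\mu=\mu_y^\pi(j)$. If $\hat\mu$ and $\hat\nu$ are within $\Lambda^{-10}$ of $\mu$ and $d_j\mu$, then $\hat\nu/\hat\mu$, clipped to $[0,1]$, is accurate.*

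### 4.4 Computing a policy with the approximations

After the last stage, the learner returns a policy that maximizes the $L$-step discounted reward under $q$. This policy is run without a mask and acts arbitrarily after $L$ steps.

**Lemma 4.** *If all calls are accurate, then $\mathrm{TV}(P_q^\pi,P_d^\pi)\le\varepsilon/(50H)$ for every policy $\pi$, and the returned policy is $\varepsilon$-optimal.*

Exploration never uses $\varrho$, so the same data serve every reward function.

## 5 Lower bounds

The next two results give the lower bounds of Theorem 1. They are proved in Appendix B.

**Proposition 1.** *If $G$ has cross-censoring, $H\ge2$, $m\ge4$ and $\varepsilon\le H/8$, then $N_G(m,H,\varepsilon)=\infty$.*

**Theorem 3.** *For every sufficiently large $H$, there is a family of miss-MDPs with effective horizon $H$, $O(H^4)$ states and 14 actions that differ only in $M$ and have the following properties.*

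- *There are two features: one that is never observed, and a sensor whose observation probability depends only on its own value.*
- *One sensor value is never observed. Every other value is observed with probability in $[0.4,0.9]$.*
- *A learner that finds an $(H/8)$-optimal policy with probability at least $2/3$ on every member needs $\exp(\Omega(\sqrt H))$ episodes, even if it sees the rewards.*

In the construction, the agent must stabilize an unstable hidden position, which it can sense only through the rate at which readings arrive. Self-censoring acts as an unknown offset of this measurement. An offset that grows at the rate of the instability looks like an exponentially small shift of the initial position.

The agent could expose the offset by letting the position drift until the sensor saturates. Each round therefore contains a test that the agent can pass only if readings keep arriving at the right rate. With $\Theta(K)$ rounds of $\Theta(K)$ steps, both the initial shift and the chance of evading a test are $e^{-\Omega(K)}$. This yields the exponent $\sqrt H$.

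## 6 Conclusion

With known dynamics, independent indicators and no cross-censoring, an interactive learner can always overcome self-censoring. The cost is polynomial under positivity. Without positivity it is $\exp(\tilde\Theta(\sqrt H))$ in the worst case, as soon as a second feature can go missing.

Two cases are not settled here. For graphs with edges between indicators, our lower bounds still apply, but our upper bounds do not. We also do not classify cross-censoring under positivity, where Wendland et al. handle the graphs without self-censoring.

## A Proofs for Section 4: upper bounds

### A.1 Comparing two missingness functions

**Lemma 5.** *Fix a policy and omit it from the notation. For all $q,y$,*

$$\mathrm{TV}(P_q,P_y)\le\sum_l\mu_q(l)\,|q_l-y_l|.\tag{5}$$

*Suppose also that $q_l\le1-1/\Lambda$ and $y_l=(1+e_l)q_l$ with $|e_l|\le\tau$ for all $l$, where $\kappa:=\Lambda^2\tau\le1$. Then every event $E$ satisfies*

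$$|P_y(E)-P_q(E)|\le2\kappa P_q(E),\tag{6}$$

$$\Big|P_y(E)-P_q(E)-\sum_le_l\big(P_q(E)-P_{q\setminus l}(E)\big)\Big|\le\kappa^2P_q(E),\tag{7}$$

$$P_{q\setminus l}(E)\le\Lambda P_q(E).\tag{8}$$

*Proof.* **Coupling.** Run both processes with the same randomness, using one uniform variable for each indicator at each time. They agree until the $q$-process visits a cell $l$ whose uniform variable lies between $q_l$ and $y_l$. A union bound gives (5).

**Likelihood ratios.** The probability $P_q(\omega)$ of a trajectory is a product. It has a factor $q_l$ for each seen cell, a factor $1-q_l$ for each visited but unseen cell, and factors that do not involve $q$. Setting $q_l$ to zero multiplies the product by at most $\Lambda$, which proves (8).

Let $\chi_l$ equal $1$ if $l$ is seen in $\omega$, $-q_l/(1-q_l)$ if it is visited but unseen, and $0$ otherwise. Then

$$P_y(\omega)=P_q(\omega)\prod_l(1+e_l\chi_l),\qquad P_q(\omega)-P_{q\setminus l}(\omega)=\chi_lP_q(\omega).$$

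There are at most $\Lambda$ cells and $|\chi_l|\le\Lambda$, so $\sum_l|e_l\chi_l|\le\kappa$. The product therefore differs from $1$ by at most $e^\kappa-1\le2\kappa$. It differs from $1+\sum_le_l\chi_l$ by at most $e^\kappa-1-\kappa\le\kappa^2$. Summing over $\omega\in E$ gives (6) and (7). ∎

### A.2 Proof of Lemma 1

Since $t<L\le k^2$, we have $\Lambda^{-4k}\le\tau_t\le\Lambda^{-4}$. Put $\bar\mu=\mu_q^{\pi^\circ}(j)$.

**Reaching the cell.** Before time $t$, the policy $\pi^\circ$ replaces at most $k$ actions by uniform ones. Each trajectory up to $s_t$ thus keeps at least a fraction $|A|^{-k}$ of its probability under $\pi$. Hence $\bar\mu\ge\Lambda^{-k-1}$.

**Bias.** Under $\pi^\circ$, the law of $s_t$ depends only on the cells of times at most $t-k$. For these cells, (2) gives $|e_l|\le\tau_t\Lambda^{-4}$. Replace $y_l$ by $q_l$ at all other cells, which leaves $\mu_y^{\pi^\circ}(j)$ unchanged, and apply (6). This gives

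$$|\mu_y^{\pi^\circ}(j)-\bar\mu|\le2\tau_t\Lambda^{-2}\bar\mu.$$

**Total error.** The mean of $\hat\nu$ is $d_j\mu_y^{\pi^\circ}(j)$. Therefore

$$|\hat\nu/\bar\mu-d_j|\le2\tau_t\Lambda^{-2}+\tau_t\Lambda^{-k-3}\Lambda^{k+1}\le\tau_t/\Lambda.$$

Clipping does not increase the error. ∎

### A.3 Proof of Lemma 2

Note that $\kappa=\Lambda^2\tau$. Apply (6) to the pair $(q\setminus l,\,y\setminus l)$ and use (8). Apply (7) to the pair $(q,y)$. Pointwise in $v$, we obtain

$$|\mu^l-\bar\mu^l|\le2\kappa\Lambda\bar\mu^0,\qquad\Big|\mu^0-\bar\mu^0-\sum_{l\ne0}e_l(\bar\mu^0-\bar\mu^l)\Big|\le\kappa^2\bar\mu^0.\tag{9}$$

In particular $\mu^0\ge\bar\mu^0/2$. Each $\mu^l$ and $\bar\mu^l$ is a probability vector with at most $\Lambda$ entries.

**Feasibility.** Take $w=1/d_i$ and $\hat e=e$. Then $|w\hat\nu^l-\mu^l|\le\Lambda\eta$ pointwise. Summing over $v$ gives (3), and (9) gives (4).

**Approximate orthogonality.** Now take any solution. Define

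$$\psi=wd_i-1,\qquad\|\psi\|^2=\sum_v\bar\mu^0(v)\psi(v)^2,$$

and let $\langle\cdot,\cdot\rangle$ be the unweighted inner product. We have $|\psi|\le\Lambda$. By Cauchy–Schwarz, $\langle|\psi|,\bar\mu^0\rangle\le\|\psi\|$.

Constraint (3) gives $|\langle\psi,\mu^l\rangle|=|\langle w,\nu^l\rangle-1|\le2\Lambda^2\eta$. With the first part of (9),

$$|\langle\psi,\bar\mu^l\rangle|\le2\Lambda^2\eta+2\kappa\Lambda\|\psi\|\qquad\text{for all }l.\tag{10}$$

**Bounding the error.** We have $\mu^0\psi=w\nu^0-\mu^0$. Constraint (4) and the second part of (9) give

$$\mu^0\psi=\sum_{l\ne0}(\hat e_l-e_l)(\bar\mu^0-\bar\mu^l)+\xi,\qquad|\xi|\le2\kappa^2\bar\mu^0+2\Lambda\eta.$$

Take the inner product with $\psi$. Using (10) and $\sum_l|\hat e_l-e_l|\le2\Lambda\tau$,

$$\begin{aligned}\tfrac12\|\psi\|^2&\le2\Lambda\tau\big(4\Lambda^2\eta+4\kappa\Lambda\|\psi\|\big)+2\kappa^2\|\psi\|+2\Lambda^3\eta\\&\le10\kappa^2\|\psi\|+3\kappa^4.\end{aligned}$$

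The last step uses $\Lambda^3\eta=\kappa^4$ and $8\tau\le1$. It follows that $\|\psi\|\le21\kappa^2$. Finally, $\bar\mu^0(x)\ge1/\Lambda$ and $\Lambda\ge100$, so

$$|\hat d_j-d_j|=\frac{|\psi(x)|}{w(x)}\le21\sqrt\Lambda\,\Lambda^{-10}\le\Lambda^{-8}=\tau/\Lambda.\qquad∎$$

### A.4 Proof of Lemma 3

**No self-censoring.** If $i$ is not self-censored, its parents are always observed. Let $W$ be the indicator that $j$ is visited.

**One feature that can go missing.** Let $I_{\rm mis}=\{i\}$. We use a telescoping sum similar to that of doubly robust evaluation (Jiang and Li, 2016).

Take $u\le t$, a history $h$ ending at time $u$, and a state $s$. Continue from $(h,s)$ under $\pi$, with feature $i$ missing at all times after $u$. Let $g_u(h,s)$ be the probability that $j$ is then visited. This function is determined by $T$ and $\pi$.

Let $h_u$ be the masked history at time $u$. Let $h_u^\bot$ be the same history with feature $i$ removed from its last observation. Put

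$$D_u=g_u(h_u,s_u)-g_u(h_u^\bot,s_u).$$

If feature $i$ is missing from the last observation of $h_u$, then $D_u=0$. Otherwise all of $s_u$ is observed. So $D_u$ is observable in both cases.

By definition, $\mathbb E[g_{u+1}(h_{u+1}^\bot,s_{u+1})\mid h_u,s_u]=g_u(h_u,s_u)$. Also, $g_t$ is the indicator that $j$ is visited. Telescoping gives

$$\mu=\mathbb E\,g_0(h_0^\bot,s_0)+\sum_{u<t}\mathbb E\,D_u.$$

The first term is a known constant. Let $W$ be this constant plus $\sum_{u<t}D_u$. Then $|W|\le L\le\Lambda$.

**The ratio.** By (6), $\mu\ge(1-2\Lambda^{-5})/\Lambda$, so $\hat\mu\ge1/(2\Lambda)$. Since $|\hat\nu-d_j\hat\mu|\le2\Lambda^{-10}$, the error of the ratio is at most $4\Lambda^{-9}\le\Lambda^{-8}$. ∎

### A.5 Proof of Lemma 4

We claim that $\mu_q^\pi(j)|q_j-d_j|\le2/\Lambda$ for every cell $j$ and policy $\pi$.

- If $j$ was discarded in step 1, then $\mu_q^\pi(j)<1/\Lambda$, and later stages do not change this probability.
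- If $j$ was discarded in step 2, then $q_j=0$ and $d_j\le2/\Lambda$.
- Otherwise, $|q_j-d_j|\le1/\Lambda+|\hat d_j-d_j|\le2/\Lambda$.

By (5), $\mathrm{TV}(P_q^\pi,P_d^\pi)\le2nL|S|/\Lambda\le\varepsilon/(50H)$. Returns lie in $[0,H]$, so the $L$-step values under $q$ and $d$ differ by at most $\varepsilon/50$. Later rewards contribute between $0$ and $\gamma^LH\le\varepsilon/4$. The returned policy thus loses at most $2\varepsilon/50+\varepsilon/4<\varepsilon$. ∎

### A.6 Proof of Theorem 2 and the upper bounds of Theorem 1

The scheme makes at most $\Lambda$ calls. Each call estimates at most $\Lambda^2$ means of variables bounded by $\Lambda$. By Hoeffding's inequality, $O(\Lambda^2\alpha^{-2}\log(\Lambda/\delta))$ fresh episodes estimate one mean to accuracy $\alpha$, with failure probability at most $\delta/\Lambda^3$ given the past.

So all estimates are good with probability at least $1-\delta$. On this event, induction over the stages and Lemmas 1–3 show that all calls are accurate. Lemma 4 then applies. It remains to choose the estimators, taking $\Lambda$ as small as the stated conditions allow.

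- **Theorem 1, case 2.** Require $\Lambda\ge|A|$ and use Lemma 1. The accuracy $\alpha=\Lambda^{-5k-3}$ suffices. The total is $\Lambda^{O(\sqrt L)}\log(1/\delta)$ episodes, and $\sqrt L\log\Lambda=O(\sqrt H\log^{3/2}(nmH/\varepsilon))$.
- **Theorem 1, case 3.** Either no feature is self-censored or $|I_{\rm mis}|=1$. Lemma 3 applies to every cell and gives $\Lambda^{O(1)}\log(1/\delta)$ episodes.
- **Theorem 2.** Require $\Lambda\ge1/p$. Use Lemma 2 for the self-censored features and Lemma 3 for the others. Both use $\tau_t=\Lambda^{-7}$, and the total is $\Lambda^{O(1)}\log(1/\delta)$ episodes. ∎

## B Proofs for Section 5: lower bounds

Each construction uses two features of $G$. All other features take a single value and have constant indicators. In particular, the family of Theorem 3 can be embedded in every graph of case 2 of Theorem 1.

### B.1 Proof of Proposition 1

Let $i'\in\mathrm{Pa}(i)\cap I_{\rm mis}$ with $i'\ne i$. Feature $i'$ is never observed and takes values in $\{+1,-1,\mathsf{win},\mathsf{lose}\}$. Initially it is a uniform sign. The first action is a guess of this sign. It leads to the absorbing state $\mathsf{win}$ if correct, and to the absorbing state $\mathsf{lose}$ otherwise. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere.

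For $\theta\in\{\pm1\}$, let $R_i=1$ exactly when $s_{i'}=\theta$. An agent that knows $\theta$ always wins and obtains $\gamma H=H-1$.

Under both values of $\theta$, the indicator $R_i$ is uniform at time $0$ and zero afterwards. So the law of the learner's output does not depend on $\theta$. For any policy, the winning probabilities under the two values of $\theta$ sum to one. Since $(H-1)/2>H/8$, no policy is $\varepsilon$-optimal for both. For one value of $\theta$, the learner therefore succeeds with probability at most $1/2$. ∎

### B.2 Proof of Theorem 3

**Proof outline.** We first define a system with a real-valued hidden position. We show that under every policy it is close to an ideal process whose observations do not depend on the missingness function. We then make the system finite and conclude with a combination-lock argument, as in Krishnamurthy et al. (2016).

Let $K=\lfloor\sqrt H/4\rfloor$ be sufficiently large. All implied constants are absolute.

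**The offsets.** The family is indexed by $\theta=(\theta_{K+1},\dots,\theta_{2K})\in\{\pm1\}^K$. Put $\theta_r=0$ for $r\le K$, and define

$$\beta_r=22\sum_{l=r}^{2K}3^{r-l}\theta_l\qquad(1\le r\le2K).$$

Summing the geometric series gives

$$|\beta_r|\le33,\qquad|\beta_1|\le33\cdot3^{-K},\qquad\beta_{r+1}=3\beta_r-66\theta_r,\qquad\theta_r\beta_r\ge11\ \text{ for }r>K.\tag{11}$$

**The system.** Let

$$\lambda(y)=\min\{1,e^{(y-50)/100}\},\qquad f(u)=\min\{1,e^{u/100-1}\}.$$

Actions are pairs $(a,g)\in\{-3,\dots,3\}\times\{\pm1\}$. There are rounds $r=1,\dots,2K$. Round $r$ has a hidden position $Y_r$, with $Y_1\sim\mathcal N(0,1/K)$, and proceeds as follows.

1. *Probes.* There are $K$ steps with sign $\sigma=+1$, followed by $K$ steps with sign $\sigma=-1$. In each step a fresh uniform bit $b\in\{\pm1\}$ is drawn. The sensor takes the value $(r,\sigma,b)$ with probability $\lambda(\sigma Y_r)$, and the value $\mathsf{idle}$ otherwise. After the observation, the agent's $g$ is its guess of $b$.
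2. *Test.* For each sign, at least $K(1+f(-3/2))/2$ guesses must be correct. Otherwise the system moves to the absorbing state $\mathsf{lose}$. The test takes no time.
3. *Control.* In one further step the sensor is $\mathsf{idle}$ and the agent plays $(a,g)$. If $r>K$, a hidden flag records whether $g=\operatorname{sgn}Y_r$. The next position is
$$Y_{r+1}\sim\mathcal N\big(3Y_r-66\,\mathbf 1_{r>K}\operatorname{sgn}Y_r+a,\ 1/K\big).$$

After round $2K$, the system enters the absorbing state $\mathsf{win}$ if all $K$ recorded guesses were correct, and $\mathsf{lose}$ otherwise. The sensor is $\mathsf{idle}$ in both. The reward is $1$ in $\mathsf{win}$ and $0$ elsewhere.

Only the missingness function depends on $\theta$. The sensor is observed with probability

$$d(\mathsf{idle})=0,\qquad d(r,\sigma,b)=e^{(-\sigma\beta_r-50)/100}\in[0.4,0.9].$$

Everything else is never observed. The *outcome* of an episode is its history together with the indicator of winning.

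**The ideal process.** The ideal process has positions $U_1\sim\mathcal N(0,1/K)$ and $U_{r+1}\sim\mathcal N(3U_r+a,1/K)$. A probe shows $(r,\sigma,b)$ with probability $f(\sigma U_r)$ and $\bot$ otherwise. The tests are the same as above. Nothing in this process depends on $\theta$.

Call an ideal episode a *$\theta$-win* if all tests are passed and the control guesses in the last $K$ rounds equal $\theta$. An episode is a $\theta$-win for at most one $\theta$.

**Every policy is confined.** We claim that in the ideal process, under any policy, all rounds that are played have $|U_r|\le10$ with probability $1-e^{-\Omega(K)}$.

Suppose that $|U_r|>2$. For one of the signs, the bit is then shown with probability at most $f(-2)$. A bit that is not shown is uniform given $U_r$ and the agent's history. So each guess for this sign is correct with conditional probability at most $(1+f(-2))/2$. By the Azuma–Hoeffding inequality, the test is passed with probability at most

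$$\exp\big(-K(f(-3/2)-f(-2))^2/2\big).$$

Each Gaussian noise term, including $U_1$, exceeds $1$ in absolute value with probability at most $2e^{-K/2}$. Take a union bound over the $2K$ rounds. Outside these events, round $r+1$ is played only if $|U_r|\le2$, and then $|U_{r+1}|\le6+3+1=10$. This proves the claim.

**The system is close to the ideal process.** In the system with parameter $\theta$, put $U_r=Y_r-\beta_r$. By (11), the law of $U_1$ is within total variation distance $|\beta_1|\sqrt K=e^{-\Omega(K)}$ of $\mathcal N(0,1/K)$.

Suppose that $|U_r|\le10$. Then $|Y_r|\le43$, so a probe is shown with probability

$$e^{(\sigma Y_r-50)/100}\,e^{(-\sigma\beta_r-50)/100}=f(\sigma U_r).$$

For $r>K$ we also have $\theta_rY_r\ge1$, so $\operatorname{sgn}Y_r=\theta_r$. Thus in every such round, the conditional mean of $U_{r+1}$ is

$$3Y_r-66\theta_r+a-\beta_{r+1}=3U_r+a.$$

Once the initial positions are coupled, the two processes agree until a round starts with $|U_r|>10$. Confinement now gives the following for every $\theta$ and every policy.

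> $(\ast)$ The law of the outcome is within total variation distance $e^{-\Omega(K)}$ of the law of the ideal history and its $\theta$-win indicator.

Moreover, with probability $1-e^{-\Omega(K)}$, all rounds that are played have $|Y_r|\le43$.

**Restricting to a grid.** We use the Gaussian smoothing argument familiar from lattice cryptography (Regev, 2009). Let $\varphi_v$ be the centered normal density with variance $v$. Replace each draw $Y_r\sim\mathcal N(\bar y,1/K)$ by two draws. First choose $X_r\in\frac1K\mathbb Z$ with probability proportional to $\varphi_{1/(2K)}(X_r-\bar y)$. Then choose $Y_r\sim\mathcal N(X_r,1/(2K))$.

For $v\ge1/(4K)$, Poisson summation gives, uniformly in $u\in\mathbb R$,

$$\frac1K\sum_{x\in\frac1K\mathbb Z}\varphi_v(x-u)=\sum_{l\in\mathbb Z}e^{-2\pi^2vK^2l^2}\cos(2\pi Klu)=1+O(e^{-K}).$$

We also have the identity

$$\varphi_{1/(2K)}(x-\bar y)\,\varphi_{1/(2K)}(y-x)=\varphi_{1/K}(y-\bar y)\,\varphi_{1/(4K)}\big(x-\tfrac{y+\bar y}2\big).$$

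Summing over $x$ and normalizing shows that the new density of $Y_r$ is $\varphi_{1/K}(y-\bar y)(1+O(e^{-K}))$. The $2K$ replacements thus change the law of the process by $O(Ke^{-K})$ in total variation.

Next, send the system to $\mathsf{lose}$ whenever a round starts with $|X_r|>50$. This requires $|Y_r|>43$ or $|Y_r-X_r|>7$, so it has probability $e^{-\Omega(K)}$. Hence $(\ast)$ still holds.

**Removing the real-valued position.** Besides the values $\mathsf{win}$ and $\mathsf{lose}$, let the hidden feature store:

- the time step and the grid point $X_r$;
- for each sign $\sigma$, the number $n_\sigma$ of non-idle sensor values so far in the round;
- for each sign, the number of correct guesses so far in the round;
- the current bit $b$, and whether all recorded control guesses have been correct.

Let $k_\sigma$ be the number of probes of sign $\sigma$ so far in the round, which the time step determines. Condition on all values so far of the hidden feature, the sensor, the observations and the actions. Missingness depends only on sensor values, and actions depend only on the history. So the conditional density of $Y_r$ is proportional to

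$$\varphi_{1/(2K)}(y-X_r)\prod_{\sigma=\pm1}\lambda(\sigma y)^{n_\sigma}\big(1-\lambda(\sigma y)\big)^{k_\sigma-n_\sigma}.$$

This density is determined by the current hidden feature. It does not involve $\theta$ or the policy. Averaging one step of the system over it therefore defines a transition function $T$ that is the same for all $\theta$. On unreachable states, define $T$ arbitrarily.

The resulting finite miss-MDP has exactly the outcome laws of the system on the truncated grid, so it satisfies $(\ast)$. The hidden feature has $O(K^7)$ values and the sensor has $8K+1$. Hence $|S|=O(K^8)=O(H^4)$.

**An agent that knows $\theta$ wins.** Consider the following policy in the ideal process. It repeats every bit that is shown and guesses $+1$ otherwise. After the probes, it picks $\hat U\in[-1,1]$ such that $f(\hat U)$ is closest to the fraction of positive-sign probes that were shown. It plays an integer $a$ nearest to $-3\hat U$, and guesses $g=\theta_r$ if $r>K$.

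Suppose that $|U_r|\le1$. Each of the following holds with probability $1-e^{-\Omega(K)}$.

- The test is passed, since the guesses are independently correct with probability at least $(1+f(-1))/2$.
- We have $|\hat U-U_r|\le1/12$, by Hoeffding's inequality and because $f'$ is bounded away from zero on $[-1,1]$.
- The next noise term is at most $1/4$ in absolute value.

In that case $|U_{r+1}|\le\frac14+\frac12+\frac14=1$. Since $|U_1|\le1$ with probability $1-e^{-\Omega(K)}$, induction and a union bound give a $\theta$-win with probability $1-e^{-\Omega(K)}$. By $(\ast)$, this policy wins in the finite miss-MDP with probability at least $3/4$.

The state $\mathsf{win}$ can be entered only at time $t^*=2K(2K+1)\le3H/8$. So $V(\pi)=\gamma^{t^*}H\,\mathbb P^\pi(\mathsf{win})$, where $\gamma^{t^*}\ge1-t^*/H\ge1/2$. Every $(H/8)$-optimal policy therefore wins with probability at least $1/2$.

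**Counting episodes.** Consider a learner that uses at most $N$ episodes and succeeds with probability at least $2/3$ for every $\theta$. We may let each episode run until absorption and reveal its outcome, which determines all rewards. Run the returned policy for one more episode. For every $\theta$, one of these $N+1$ episodes is won with probability at least $1/3$.

Replace every episode by an ideal one, with a $\theta$-win reported as a win. Applying $(\ast)$ to one episode at a time, this changes the probability of some win by at most $(N+1)e^{-\Omega(K)}$.

Now consider the experiment in which all episodes are ideal and all are reported as lost. It agrees with the previous experiment until the first $\theta$-win, so a $\theta$-win is equally likely to occur in both. This last experiment does not depend on $\theta$, and each of its episodes is a $\theta$-win for at most one $\theta$. Averaged over $\theta$, the probability of some $\theta$-win is thus at most $(N+1)2^{-K}$. We conclude that

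$$\tfrac13\le(N+1)\big(2^{-K}+e^{-\Omega(K)}\big),$$

and hence $N\ge e^{\Omega(K)}=\exp(\Omega(\sqrt H))$. ∎
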